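\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\title{Analysis of Limited-Memory BFGS near Minimizers of Piecewise Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Limited-memory BFGS (L-BFGS) often stalls on nonsmooth problems that full BFGS solves. Asl and Overton proved this for one family of functions and one stored update. We show that, near a minimizer whose nonsmoothness exceeds the memory, stalling is the rule for the unscaled method. Let $x^*$ be a global minimizer of a piecewise smooth function $f$. Suppose that the polytope $\partial f(x^*)$ has dimension $r$ and is nondegenerate, and let $U$ be the orthogonal complement of its span. If the number of updates $m$ is less than $r$ and the scale factors are bounded away from zero, then every run started at a small distance $\rho$ from $x^*$ travels a total distance of only $O(\rho^2)$ along $U$, \emph{whatever} Armijo-Wolfe steps it takes. Hence, if $U\ne\{0\}$, convergence to $x^*$ is possible from only a fraction $O(\rho^{\dim U})$ of the ball of radius $\rho$. The same holds for memoryless BFGS with the standard scaling, using any Armijo-Wolfe line search if $r\ge2$ and the standard bracketing line search if $r=1$. Nondegeneracy holds for almost every linear perturbation of the sum of a smooth function and a convex piecewise linear function. For the lasso, $r$ is the number of zeros in the solution. The standard scaling with $m\ge2$ is not covered.
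\end{abstract}

\section{Introduction}\label{sec:intro}

The limited-memory BFGS (L-BFGS) method is a standard tool for large smooth optimization problems, and the success of full BFGS on nonsmooth problems makes it tempting to use L-BFGS on these as well. In this paper we identify a general obstruction to doing so. It is expressed by comparing two integers: the number of stored updates and the dimension of the subdifferential at the minimizer.

Lewis and Overton \cite{LO13} documented the effectiveness of full BFGS with an Armijo-Wolfe line search on nonsmooth functions. Success was later proved for a piecewise linear function with two pieces \cite{XW17} and for the Euclidean norm \cite{GL18}. Recently Xie \cite{Xie26} proved convergence for large classes of convex functions, including local convergence for $\ell_1$-regularized losses with a unique minimizer. The same paper constructs convex functions on which particular runs of full BFGS fail.

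L-BFGS \cite{Noc80,LN89} forms its search direction by applying the $m$ latest BFGS updates to a matrix $\gamma_kI$. The \emph{unscaled} method takes $\gamma_k=1$. The \emph{scaled} method takes
\begin{equation}\label{BB}
\gamma_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}},
\end{equation}
where $s_{k-1}$ and $y_{k-1}$ are the latest changes in the iterate and the gradient. The case $m=1$ is called \emph{memoryless} BFGS.

The work closest to ours is that of Asl and Overton \cite{AO21}, who studied
\begin{equation}\label{AOf}
f(x)=a|x^{(1)}|+\sum_{i=2}^n x^{(i)}.
\end{equation}
Although $f$ is unbounded below, they proved that for $a\ge2\sqrt{n-1}$ the iterates of scaled memoryless BFGS with the standard bracketing line search converge. They suggested that failure extends to more updates and more general functions, and asked whether scaling should in general be avoided on nonsmooth problems. In \cite{AO26} they lowered the bound to $\sqrt{3(n-1)}$ and proved that \emph{unscaled} memoryless BFGS always succeeds on \eqref{AOf}. Yet in the experiments of \cite{AO20} both variants frequently break down. These results leave open whether failure belongs to special examples or is typical, and what role the memory plays.

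To state our results, let $x^*$ be a global minimizer of a piecewise smooth function $f$ on $\R^n$, and let $\G$ be the finite set of gradients at $x^*$ of the pieces that meet there. Define
\begin{equation}\label{nu}
V=\spn\G,\qquad U=V^\perp,\qquad
\nu=\min\{|S|-1:\ S\subseteq\G,\ 0\in\aff S\},
\end{equation}
where $\aff$ is the affine hull and $\min\emptyset=\infty$. The subspaces are those of the $UV$ decomposition \cite{LOS00}: along $U$, the function has no kink at $x^*$. We call $x^*$ \emph{nondegenerate} if $\nu=\dim V$. Write $P_E$ for the orthogonal projector onto a subspace $E$.

Our main theorem says that if $m<\nu$ and the $\gamma_k$ are bounded away from zero, then for $x_0$ near $x^*$ and \emph{any} Armijo-Wolfe line search,
\begin{equation}\label{main}
\sum_k\|s_k\|\le C\|x_0-x^*\|,\qquad
\sum_k\|P_Us_k\|\le C\|x_0-x^*\|^2 .
\end{equation}
Thus, to first order, the $U$ component of the initial error is never corrected, however long the method runs. Convexity is not needed. We prove \eqref{main} for scaled memoryless BFGS too: with any Armijo-Wolfe line search if $\nu\ge2$, and with the bracketing line search at a nondegenerate minimizer of a maximum of two smooth functions. We do not treat the scaling \eqref{BB} when $m\ge2$, unless it is truncated at a positive lower bound.

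For example, consider a lasso problem with a matrix of full column rank and a generic right-hand side. Suppose that the solution is nonzero and has more than $m$ zero components. Full BFGS converges to it from every nearby starting point at which $f$ is differentiable \cite{Xie26}. Unscaled L-BFGS can do so from only a vanishing fraction of these points, even if the Armijo-Wolfe steps are chosen with knowledge of the solution.

The proof has two ingredients. First, short steps across kinks force on L-BFGS the conjugacy relations that are familiar from quadratics with exact line searches \cite{Noc80}, although here the line search is inexact. Second, these relations allow us to trace a search direction back to the start of the run by a sequence of orthogonal projections. We control this sequence by counting the increases in dimension of a growing subspace, in the spirit of the boundedness theorems for products of projections in \cite{ADW84,Mes96}.

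The remaining sections proceed as follows. In \S\ref{sec:method} we define the method and derive the conjugacy relations. In \S\ref{subsec:dir} we show that the search directions stay close to $V$, and in \S\ref{subsec:any} we deduce \eqref{main}, together with a failure theorem for analogues of \eqref{AOf}. In \S\ref{subsec:ridge} we treat two pieces, deferring the proof to Appendix~\ref{app}, and in \S\ref{subsec:sharp} we examine the condition $m<\nu$. In \S\ref{sec:ex} we verify the assumptions for minimax problems and generic regularized problems. Some open questions are collected in \S\ref{sec:conc}.

\section{The Limited-Memory BFGS Method}\label{sec:method}

Let $f:\R^n\to\R$ be locally Lipschitz and differentiable at $x_0$, and fix $m\ge1$ and $0<c_1<c_2<1$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The point $x_{k+1}=x_k+t_kd_k$, with $t_k>0$, satisfies the Armijo and Wolfe conditions if
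\begin{gather}
f(x_{k+1})\le f(x_k)+c_1t_kg_k^Td_k,\label{armijo}\\
g_{k+1}\text{ exists and }g_{k+1}^Td_k\ge c_2g_k^Td_k.\label{wolfe}
\end{gather}
We state L-BFGS in its two-loop form \cite[Sec.~7.2]{NW06}, with $k_-=\max\{k-m,0\}$.

\medskip\noindent\textbf{Algorithm 1 (L-BFGS with $m$ updates).} For $k=0,1,2,\ldots$, choose $\gamma_k>0$, with $\gamma_0=1$, and compute
\begin{align*}
&q_k=g_k,\\
&\alpha_i=\frac{s_i^Tq_{i+1}}{s_i^Ty_i},\quad q_i=q_{i+1}-\alpha_iy_i &&(i=k-1,\ldots,k_-),\\
&p_k=q_{k_-},\quad z_{k_-}=\gamma_kp_k,\\
&z_{i+1}=z_i+\Big(\alpha_i-\frac{y_i^Tz_i}{s_i^Ty_i}\Big)s_i &&(i=k_-,\ldots,k-1).
\end{align*}
Set $d_k=-z_k$ and choose any $t_k$ satisfying \eqref{armijo} and \eqref{wolfe}.

\medskip
The quantities $q_i$, $\alpha_i$ and $z_i$ are recomputed at each iteration. A \emph{run} ends if $g_k=0$ or if the line search returns no step. Our bounds apply to finite and infinite runs alike. We consider two classes of scaling rules, specified by constants $\gamma_{\min}>0$ and $\kappa>0$:
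\begin{itemize}
\item[(S1)] $m$ is arbitrary and $\gamma_k\ge\gamma_{\min}$ for $k\ge1$;
\item[(S2)] $m=1$ and $\gamma_k\ge\kappa\, s_{k-1}^Ty_{k-1}/y_{k-1}^Ty_{k-1}$ for $k\ge1$.
\end{itemize}
The first includes unscaled L-BFGS and the second includes scaled memoryless BFGS. Subject to these bounds, the $\gamma_k$ are arbitrary.

The two loops give
\begin{equation}\label{loops}
s_i^Tq_i=0,\qquad y_i^Tz_{i+1}=\alpha_is_i^Ty_i .
\end{equation}
Hence $q_{i+1}^Tz_{i+1}=q_i^Tz_i+\alpha_i^2s_i^Ty_i$, and summing yields
\begin{equation}\label{energy}
-g_k^Td_k=\gamma_k\|p_k\|^2+\sum_{i=k_-}^{k-1}\alpha_i^2s_i^Ty_i .
\end{equation}
Define the normalized direction, its rate of descent and the span of the stored steps by
\[
w_k=\frac{d_k}{\|d_k\|},\qquad \sigma_k=-g_k^Tw_k>0,\qquad W_k=\spn\{w_i:k_-\le i<k\},
\]
with $W_0=\{0\}$. The line search conditions become
\begin{equation}\label{AW}
f(x_k)-f(x_{k+1})\ge c_1\sigma_k\|s_k\|,\qquad y_k^Tw_k\ge(1-c_2)\sigma_k .
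\end{equation}
Note also that $p_k$ is an affine combination of $g_{k_-},\ldots,g_k$, and that $d_k+\gamma_kp_k\in W_k$.

\subsection{Approximate Conjugacy when $m<\nu$}\label{subsec:conj}

Here and in \S\ref{subsec:dir}, $\G$ is any finite nonempty subset of $\R^n$ for which $m<\nu$, with the notation \eqref{nu}, and one of the rules (S1), (S2) is fixed. Put
\[
G=\max_{g\in\G}\|g\|,\qquad
\beta=\min\{\dist(0,\aff S):S\subseteq\G,\ 1\le|S|\le m+1\}>0 .
\]

Let $0<\eps\le1$. We call an index $l$ \emph{$\eps$-admissible} if $\|g_l-\bar g_l\|\le\eps$ for some $\bar g_l\in\G$, which we then fix, and if, in the case of rule (S1), also
\[
\|s_i\|\le\eps\gamma_l\qquad(l_-\le i<l).
\]
We call an index $j$ \emph{$(\eps,\delta)$-regular} if every $l$ with $\max\{j-2m,0\}\le l\le j$ is $\eps$-admissible, and $\sigma_l\ge\delta$ for all such $l<j$.

It matters which constants depend on $\delta$. The letter $K$ denotes a constant, not always the same, that depends only on $\G$, $m$, $c_2$, $\kappa$ and $\delta$. The constants $C_0,\ldots,C_3$ in this subsection and in \S\ref{subsec:dir} depend only on $\G$, $m$, $c_2$ and $\kappa$.

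\begin{lemma}\label{lem:conj}
For each $\delta\in(0,1]$ there is $\eps_0>0$, depending on the same data as $K$, such that the following hold whenever $\eps\le\eps_0$ and $j$ is $(\eps,\delta)$-regular.
\begin{itemize}
\item[(a)] If $j\ge1$, then $\|v\|\le K\max_{j_-\le i<j}|y_i^Tv|$ for all $v\in W_j$.
\item[(b)] There is a unit vector $\hat p_j\in\spn\{\bar g_{j_-},\ldots,\bar g_j\}$ such that
\[
\|P_{W_j}v-(I-\hat p_j\hat p_j^T)v\|\le K\eps\|v\|\qquad\text{for all }v\in W_j+\spn\{w_j\}.
\]
\item[(c)] Under (S1), $|y_i^Tw_j|\le K\eps$ for $j_-\le i<j$. If $j>m$, then also $|y_{j-m-1}^Tv|\le K\eps\|v\|$ for all $v\in W_j$.
\item[(d)] Under (S2), $\|P_{W_j}w_j\|\le1-1/K$, and $|y_{l-1}^Tw_l|\le C_0\sigma_l$ for $l\in\{j-1,j\}$, $l\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the two loops at an iteration $l$ with $j_-\le l\le j$. They involve only indices $i\ge j-2m$, for which $\|y_i\|\le2(G+1)$ and $y_i^Tw_i\ge(1-c_2)\delta$. The stored steps satisfy $\|s_i\|\le K\gamma_l$. Under (S1) this is part of admissibility, and under (S2) it follows from $\|s_i\|=s_i^Ty_i/w_i^Ty_i$. Going through the loops, we obtain
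\begin{equation}\label{bounded}
|\alpha_i|\le K,\qquad\|q_i\|\le K,\qquad\|z_i\|\le K\gamma_l .
\end{equation}
Replace each $g_i$ by $\bar g_i$ in the affine combination that defines $p_l$, and call the result $\bar p_l$. Then $\|\bar p_l\|\ge\beta$ and $\|p_l-\bar p_l\|\le K\eps$. So, for small $\eps$, using \eqref{energy},
\begin{equation}\label{lower}
\|p_l\|\ge\beta/2,\qquad \gamma_l/K\le\|d_l\|\le K\gamma_l .
\end{equation}

Suppose that (S1) holds. We claim that
\begin{equation}\label{conj}
|y_i^Tw_l|\le K\eps\quad\text{if }\max\{j-m-1,0\}\le i<l\le j\text{ and }l-i\le m .
\end{equation}
By \eqref{loops}, the second loop at iteration $l$ gives
\[
-y_i^Td_l=\alpha_is_i^Ty_i+\sum_{h=i+1}^{l-1}y_i^T(z_{h+1}-z_h).
\]
Here $\|s_i\|\le\eps\gamma_l$, and $z_{h+1}-z_h$ is a multiple of $w_h$. By \eqref{bounded} and \eqref{lower},
\[
|y_i^Tw_l|\le K\eps+K\sum_{h=i+1}^{l-1}|y_i^Tw_h| .
\]
Induction on $l-i$ proves \eqref{conj}. Since $l-i\le m$, the constant is enlarged at most $m$ times.

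The matrix $(y_i^Tw_l)_{j_-\le i,l<j}$ is therefore within $K\eps$ of a triangular matrix with bounded entries and diagonal entries at least $(1-c_2)\delta$. For small $\eps$ its inverse has norm at most $K$. Thus the coefficients of any $v\in W_j$ with respect to $w_{j_-},\ldots,w_{j-1}$ are bounded by $K\max_i|y_i^Tv|$, and hence by $K\|v\|$. This proves (a) and, with \eqref{conj}, also (c). The first loop at iteration $j$ and \eqref{loops} give
\[
w_l^Tp_j=-\sum_{i=j_-}^{l-1}\alpha_iy_i^Tw_l\qquad(j_-\le l<j),
\]
so \eqref{conj} and the bound on the coefficients yield
\begin{equation}\label{orth}
\|P_{W_j}p_j\|\le K\eps .
\end{equation}

Suppose instead that (S2) holds. Then (a) follows from \eqref{AW}, and $P_{W_j}p_j=0$ by \eqref{loops}, so \eqref{orth} holds again. Moreover $\dist(w_j,W_j)=\gamma_j\|p_j\|/\|d_j\|\ge1/K$, which is the first part of (d). At iteration $l$ we have $\alpha_{l-1}=1-\sigma_{l-1}/y_{l-1}^Tw_{l-1}$, so $|\alpha_{l-1}|\le1/(1-c_2)$. Therefore
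\[
|y_{l-1}^Td_l|=|\alpha_{l-1}|s_{l-1}^Ty_{l-1}\le\frac{4(G+1)^2}{(1-c_2)\kappa}\gamma_l ,
\qquad -g_l^Td_l\ge\frac{\beta^2}{4}\gamma_l ,
\]
which gives the second part of (d).

Finally, under either rule, $W_j+\spn\{w_j\}$ is the orthogonal sum of $W_j$ and the line spanned by $p_j-P_{W_j}p_j$. By \eqref{orth}, this vector is within $K\eps$ of $\bar p_j$. So (b) holds with $\hat p_j=\bar p_j/\|\bar p_j\|$.
\end{proof}

Parts (c) and (d) have a common consequence. Under either rule there is $C_1\ge1$ such that, in the setting of the lemma,
\begin{align}
|\bar g_i^Tw_j|&\le C_1\sigma_j+K\eps &&(j_-\le i\le j),\label{start}\\
|\bar g_{j-m-1}^Tv|&\le C_1|\bar g_{j-m}^Tv|+K\eps\|v\| &&(v\in W_j,\ j>m).\label{jump}
\end{align}

\section{Failure of Limited-Memory BFGS}\label{sec:fail}

\subsection{Confinement of the Normalized Search Direction when $m<\nu$}\label{subsec:dir}

Given $k_0\le k$, we trace $w_k$ backwards through the run by setting
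\begin{equation}\label{chain}
v_{k+1}=w_k,\qquad v_j=P_{W_j}v_{j+1}\quad(j=k,k-1,\ldots,k_0).
\end{equation}
The next lemma shows that the errors made along this sequence have a small sum, no matter how long the sequence is.

\begin{lemma}\label{lem:chain}
Suppose that $k_0,\ldots,k$ are $(\eps,\delta)$-regular, where $\eps$ is sufficiently small in terms of the data on which $K$ depends. Then
\begin{equation}\label{errors}
v_j=(I-\hat p_j\hat p_j^T)v_{j+1}+e_j\quad(k_0\le j\le k),\qquad\text{with}\quad\sum_{j=k_0}^k\|e_j\|\le K\eps .
\end{equation}
\end{lemma}

\begin{proof}
We have $v_{j+1}\in W_j+\spn\{w_j\}$, so Lemma~\ref{lem:conj}(b) gives $\|e_j\|\le K\eps\|v_{j+1}\|$. It suffices to show that $\|v_j\|$ decreases geometrically as $j$ decreases. Under (S2), $v_{j+1}$ is a multiple of $w_j$, and this follows from Lemma~\ref{lem:conj}(d).

Under (S1), let $k_0\le j\le k-m$ and $j_-\le i<j$. The index $l=i+m+1$ satisfies $j<l\le j+m$, and Lemma~\ref{lem:conj}(c), applied at $l$, gives $|y_i^Tv_l|\le K\eps\|v_{j+m}\|$. Since the projections in \eqref{chain} are orthogonal,
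\[
\|v_l-v_j\|^2\le m\sum_{h=j}^{j+m-1}\|v_{h+1}-v_h\|^2=m\big(\|v_{j+m}\|^2-\|v_j\|^2\big).
\]
These two estimates bound $|y_i^Tv_j|$. By Lemma~\ref{lem:conj}(a), or trivially if $j=0$,
\[
\|v_j\|^2\le K\big(\|v_{j+m}\|^2-\|v_j\|^2\big)+K\eps^2\|v_{j+m}\|^2 .
\]
If $K\eps^2\le1/2$, then $\|v_j\|^2\le\frac{K+1/2}{K+1}\|v_{j+m}\|^2$, as required.
\end{proof}

So far the lower bound on $\sigma_j$ has been an assumption. We now show that the method maintains it.

\begin{theorem}\label{thm:dir}
Suppose that $m<\nu$ and that (S1) or (S2) holds, and let $\delta_0\in(0,1]$. There are positive constants $\delta$, $\eps_1$ and $K_1$, depending only on $\G$, $m$, $c_2$, $\kappa$ and $\delta_0$, with the following property. If $\eps\le\eps_1$, the index $k_0$ is $(\eps,\delta_0)$-regular and $k_0,\ldots,k$ are $\eps$-admissible, then
\[
\sigma_k\ge\delta .
\]
If $k_0=0$, then also $\|P_Uw_k\|\le K_1\eps$.
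\end{theorem}

\begin{proof}
We specify $\delta\le\delta_0$ at the end of the proof. By induction on $k$, we may assume that $\sigma_j\ge\delta$ for $k_0\le j<k$. Then $k_0,\ldots,k$ are $(\eps,\delta)$-regular, and both lemmas apply for small $\eps$.

Because $\G$ is finite, there is $C_2\ge1/G$ such that
\begin{equation}\label{finite}
\|P_{\spn S}\,v\|\le C_2\max_{g\in S}|g^Tv|\qquad(\emptyset\ne S\subseteq\G,\ v\in\R^n).
\end{equation}
Define
\[
E_j=\spn\{\bar g_i:j_-\le i\le k\}\qquad(k_0\le j\le k).
\]
These subspaces grow as $j$ decreases, so they take at most $n$ distinct values. We follow the component of the sequence \eqref{chain} in them, using three estimates.

First, by \eqref{start} and \eqref{finite},
\[
\|P_{E_k}v_{k+1}\|\le C_1C_2\sigma_k+K\eps .
\]
Second, $\hat p_j\in E_j$, so $I-\hat p_j\hat p_j^T$ commutes with $P_{E_j}$, and \eqref{errors} gives
\[
\|P_{E_j}v_j\|\le\|P_{E_j}v_{j+1}\|+\|e_j\| .
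\]
Third, if $j>k_0$ and $E_{j-1}\ne E_j$, then $j>m$ and $E_{j-1}=E_j+\spn\{\bar g_{j-m-1}\}$. Since $v_j\in W_j$ and $\bar g_{j-m}\in E_j$, the bounds \eqref{jump} and \eqref{finite} give
\[
\|P_{E_{j-1}}v_j\|\le C_1C_2G\|P_{E_j}v_j\|+K\eps .
\]
The third estimate is needed fewer than $n$ times, and $\sum_j\|e_j\|\le K\eps$. Hence, with $C_3=C_1C_2(C_1C_2G)^n$,
\begin{equation}\label{M}
\max\{\|P_{E_j}v_{j+1}\|,\|P_{E_j}v_j\|\}\le M:=C_3\sigma_k+K\eps\qquad(k_0\le j\le k).
\end{equation}

Now consider a maximal interval $j_1\le j\le j_2$ on which $E_j$ equals a fixed subspace $E$. The component of $v_{j_2+1}-v_{j_1}$ in $E$ has norm at most $2M$. By \eqref{errors}, its component in $E^\perp$ has norm at most $\sum_{j=j_1}^{j_2}\|e_j\|$. Summing over these intervals,
\[
\|v_{k+1}-v_{k_0}\|\le2nM+K\eps .
\]
Let $K_0$ be the constant of Lemma~\ref{lem:conj}(a) that corresponds to $\delta_0$. Applying that result at $k_0$, and using \eqref{M}, gives $\|v_{k_0}\|\le2K_0(GM+\eps)$. This also holds for $k_0=0$, because $v_0=0$. Since $\|v_{k+1}\|=1$, we conclude that
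\[
1\le2(n+K_0G)C_3\,\sigma_k+K\eps .
\]
The coefficient of $\sigma_k$ does not depend on $\delta$. We may therefore define
\[
\delta=\min\Big\{\delta_0,\ \frac1{4(n+K_0G)C_3}\Big\},
\]
and then choose $\eps_1$ so small that the lemmas apply and $K\eps_1\le1/2$. This gives $\sigma_k\ge\delta$ and completes the induction.

If $k_0=0$, then $v_0=0$. Since every $\hat p_j$ lies in $V$, \eqref{errors} gives $P_Uw_k=-\sum_jP_Ue_j$, which has norm at most $K\eps$.
\end{proof}

\subsection{Results for Any Armijo-Wolfe Line Search}\label{subsec:any}

The only form of piecewise smoothness that we need is the following.

\medskip\noindent\textbf{Assumption 1.} The point $x^*$ is a global minimizer of the locally Lipschitz function $f$. There are a finite set $\G$ and a constant $L>0$ such that
\[
\dist(\nabla f(x),\G)\le L\|x-x^*\|
\]
at every point $x$ near $x^*$ where $f$ is differentiable.

\medskip
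This holds at a minimizer of a maximum of finitely many functions with locally Lipschitz gradients, with $\G$ the set of active gradients at $x^*$.

\begin{theorem}\label{thm:main}
Suppose that Assumption 1 holds with $m<\nu$. Apply Algorithm 1 with any scaling satisfying (S1) or (S2) and any Armijo-Wolfe line search.
\begin{itemize}
\item[(i)] There are $\rho_0,\delta,C>0$ such that every run with $\|x_0-x^*\|\le\rho_0$ satisfies \eqref{main} and has $\sigma_k\ge\delta$ for all $k$.
\item[(ii)] For each $\delta_0\in(0,1]$ there are $\rho_1,C'>0$ with the following property. Suppose that a run, started anywhere, satisfies $\|x_j-x^*\|\le\rho_1$ and $\sigma_j\ge\delta_0$ for $3m+1$ consecutive indices ending at $k_0$. Then
\[
\sum_{k\ge k_0}\|s_k\|\le C'\big(f(x_{k_0})-f(x^*)\big).
\]
\end{itemize}
The constants depend on the line search and the scaling only through $c_1$, $c_2$ and $\gamma_{\min}$ or $\kappa$.
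\end{theorem}

\begin{proof}
We prove both parts together, taking $k_0=0$ and $\delta_0=1$ for (i). Let $\delta,\eps_1,K_1$ be given by Theorem~\ref{thm:dir}, and let $\Lambda$ be a Lipschitz constant for $f$ near $x^*$. Put $j_0=\max\{k_0-3m,0\}$ and
\[
\rho=\max_{j_0\le j\le k_0}\|x_j-x^*\|,\qquad B=1+\frac{\Lambda}{c_1\delta},\qquad
\eps=B\rho\max\{L,2/\gamma_{\min}\},
\]
omitting $2/\gamma_{\min}$ under (S2). Let $\rho$ be so small that $\eps\le\eps_1$ and that the bounds involving $L$ and $\Lambda$ hold within distance $B\rho$ of $x^*$.

Suppose that $k\ge k_0$ and that $\|x_j-x^*\|\le B\rho$ for $j_0\le j\le k$, as is true for $k=k_0$. The steps between these points have length at most $2B\rho$. Hence $k_0$ is $(\eps,\delta_0)$-regular and $k_0,\ldots,k$ are $\eps$-admissible. By Theorem~\ref{thm:dir}, $\sigma_j\ge\delta$ for $k_0\le j\le k$. If the run continues to $x_{k+1}$, then \eqref{AW} gives
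\[
c_1\delta\sum_{j=k_0}^k\|s_j\|\le f(x_{k_0})-f(x_{k+1})\le f(x_{k_0})-f(x^*)\le\Lambda\rho .
\]
Thus $\|x_{k+1}-x^*\|\le B\rho$, and by induction these estimates hold throughout the run. This proves (ii) and the first bound in \eqref{main}. When $k_0=0$, Theorem~\ref{thm:dir} also gives $\|P_Us_k\|\le K_1\eps\|s_k\|$. Summing over $k$ proves the second bound.
\end{proof}

Part (ii) shows that an empty initial memory is not needed for failure. Assumption 1 implies
\[
f(x)-f(x^*)=O\big(\|P_V(x-x^*)\|+\|x-x^*\|^2\big).
\]
So if, in (ii), $x_{k_0}-x^*$ is small and lies in a sufficiently narrow cone around $U$, the rest of the run is too short to reach $x^*$.

\begin{corollary}\label{cor:prob}
Suppose that \eqref{main} holds for all runs started near $x^*$, and that $U\ne\{0\}$. Let $x_0$ be uniformly distributed in the ball of radius $\rho$ about $x^*$. With probability $1-O(\rho^{\dim U})$ as $\rho\downarrow0$, every run from $x_0$ satisfies
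\[
\|x_k-x^*\|\ge\tfrac12\|P_U(x_0-x^*)\|>0\qquad\text{for all }k .
\]
If $x^*$ is the only minimizer, each such run converges to, or ends at, a non-optimal point.
\end{corollary}

\begin{proof}
By \eqref{main}, every run has finite length, and the displayed bound holds whenever $\|P_U(x_0-x^*)\|\ge2C\rho^2$. The rest of the ball lies in the product of a ball of radius $2C\rho^2$ in $U$ and a ball of radius $\rho$ in $V$, translated to $x^*$. Its relative volume is $O(\rho^{\dim U})$.
\end{proof}

Theorem~\ref{thm:dir} also gives a nonlocal result for functions modeled on \eqref{AOf}.

\begin{theorem}\label{thm:global}
Let $\G$ be a finite set with $m<\nu$ whose convex hull contains $0$. Let
\[
f(x)=a\,h(x)+\varphi(x),\qquad h(x)=\max_{g\in\G}g^Tx,
\]
where $\varphi$ is continuously differentiable with $\|\nabla\varphi\|\le1$. Suppose that (S1) or (S2) holds. For each $R>0$ there are $a_0$ and $C$ such that, if $a\ge a_0$ and $h(x_0)\le R$, then with any Armijo-Wolfe line search
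\[
\sum_k\|s_k\|\le Ch(x_0),\qquad\sum_k\|P_Us_k\|\le Ch(x_0)/a .
\]
Under (S2), $a_0$ and $C$ do not depend on $R$, so the conclusion holds for every starting point.
\end{theorem}

\begin{proof}
A run for $f$ is also a run for $f/a$, with scale factors $a\gamma_k$ for $k\ge1$. This change preserves (S2), and the gradients of $f/a$ are within $1/a$ of $\G$. We apply Theorem~\ref{thm:dir} to $f/a$ with $k_0=0$ and $\delta_0=1$. Put $B=2/(c_1\delta)$. Let $\eps=\max\{1,BR/\gamma_{\min}\}/a$ under (S1) and $\eps=1/a$ under (S2). Take $a\ge B$ so large that $\eps\le\eps_1$.

Suppose that $0,\ldots,k$ are $\eps$-admissible, as is true for $k=0$. Since $h\ge0$, Theorem~\ref{thm:dir} and \eqref{AW} give
\[
c_1\delta\sum_{j\le k}\|s_j\|\le h(x_0)+\frac1a\sum_{j\le k}\|s_j\| .
\]
Hence $\sum_{j\le k}\|s_j\|\le Bh(x_0)$, so $k+1$ is $\eps$-admissible too. The result follows by induction, using $\|P_Us_k\|\le K_1\eps\|s_k\|$.
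\end{proof}

If $\varphi(x)=u^Tx$ for a unit vector $u\in U$, then $f$ is convex, piecewise linear and unbounded below, and yet the iterates in Theorem~\ref{thm:global} remain bounded. This does not conflict with the success of unscaled memoryless BFGS on \eqref{AOf} proved in \cite{AO26}, because for that function $\nu=1=m$.

\subsection{Results for a Specific Line Search when Two Pieces Meet}\label{subsec:ridge}

Theorem~\ref{thm:main} does not apply when $\nu=1$. For scaled memoryless BFGS we can treat this case too, using the bracketing line search of \cite{LO13}, which is Algorithm 2 of \cite{AO21}.

This search first tries $t=1$, with lower bound $0$ and upper bound $\infty$. A trial that violates \eqref{armijo} becomes the upper bound. A trial that satisfies \eqref{armijo} but not \eqref{wolfe} becomes the lower bound. Any other trial is accepted. The trial step is doubled until the upper bound is finite, and from then on the bracket is bisected.

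\begin{theorem}\label{thm:ridge}
Let $x^*$ be a global minimizer of $f$. Suppose that near $x^*$ we have $f=\max\{f_1,f_2\}$, where $f_1$ and $f_2$ have Lipschitz gradients, $f_1(x^*)=f_2(x^*)$, and
\[
\nabla f_1(x^*)=\mu_1e,\qquad\nabla f_2(x^*)=-\mu_2e,\qquad\mu_1,\mu_2>0,\quad e\ne0 .
\]
Let $U=e^\perp$. Then there are $\rho_0,C>0$ such that scaled memoryless BFGS with the bracketing line search satisfies \eqref{main} whenever $\|x_0-x^*\|\le\rho_0$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

Corollary~\ref{cor:prob} therefore applies here as well. The proof builds on the scalar recurrence that Asl and Overton found for the flat, symmetric kink \eqref{AOf}, and extends it to curved kinks with unequal slopes.

\subsection{Dependence on the Number of Updates}\label{subsec:sharp}

Consider the minimax problem
\begin{equation}\label{minimax}
f=\max\{f_0,\ldots,f_r\},
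\end{equation}
where the $f_i$ are convex with locally Lipschitz gradients. We impose the usual regularity conditions at $x^*$: all the $f_i$ are active, their gradients are affinely independent, and $\sum_i\mu_i\nabla f_i(x^*)=0$ for positive $\mu_i$ summing to one. No other affine combination of these gradients vanishes, so $\nu=\dim V=r$.

For $m<r$, the runs in Theorem~\ref{thm:main}(i) stall with $\sigma_k$ bounded away from zero. Under (S1), this kind of failure disappears exactly at $m=r$.

\begin{theorem}\label{thm:sharp}
In the setting just described, suppose that (S1) holds and $m\ge r$. There is a neighborhood $N$ of $x^*$ such that, if an infinite run converges to $\bar x\in N$ and $\inf_k\sigma_k>0$, then $\bar x$ minimizes $f$.
\end{theorem}

\begin{proof}
Let $\bar\G$ be the set of active gradients at $\bar x$. Suppose first that $0\in\aff\bar\G$. By affine independence, the coefficients of this affine combination are close to the $\mu_i$ when $N$ is small. They are then positive, so $\bar x$ is a minimizer.

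Otherwise Lemma~\ref{lem:conj} applies to $\bar\G$, for which $\nu=\infty$. Let $\delta=\min\{1,\inf_k\sigma_k\}$. For any $\eps>0$, all large $j$ are $(\eps,\delta)$-regular. Lemma~\ref{lem:conj}(c) then gives $|(g_j-g_i)^Tw_j|\le K\eps$ for $j-m\le i\le j$. If $\bar g_{j+1}=\bar g_i$ for such an $i$, then $|y_j^Tw_j|\le(K+2)\eps$, which contradicts \eqref{AW} for small $\eps$. So eventually any $m+2$ consecutive vectors $\bar g_j$ are distinct. This is impossible, because $|\bar\G|\le r+1\le m+1$.
\end{proof}

We do not claim that L-BFGS converges to a minimizer whenever $m\ge r$, since Theorem~\ref{thm:sharp} says nothing about runs with $\inf_k\sigma_k=0$.

\section{Examples}\label{sec:ex}

We have just seen that every regular minimizer of \eqref{minimax} is nondegenerate. For regularized problems, nondegeneracy is generic. The proof is a dimension count of a familiar kind; compare \cite{DL11}.

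\begin{theorem}\label{thm:generic}
Let $\varphi$ have a locally Lipschitz gradient, let $h$ be the maximum of finitely many affine functions, and put
\[
f(x)=\varphi(x)+h(x)-c^Tx .
\]
For almost every $c\in\R^n$, the following holds at every global minimizer $x^*$. Let $r=\dim\partial f(x^*)$ and $U=(\spn\partial f(x^*))^\perp$. Then $\dim U=n-r$, and all runs started sufficiently near $x^*$ satisfy \eqref{main} in each of these cases:
\begin{itemize}
\item[(i)] $m<r$, the scaling satisfies (S1) or (S2), and the Armijo-Wolfe line search is arbitrary;
\item[(ii)] $r\ge1$, and the method is scaled memoryless BFGS with the bracketing line search.
\end{itemize}
\end{theorem}

\begin{proof}
Near $x^*$, $h(x)-h(x^*)$ is the maximum of $b^T(x-x^*)$ over the vertices $b$ of $\partial h(x^*)$. So Assumption 1 holds with $\G$ the set of vertices of $\partial f(x^*)=\nabla\varphi(x^*)-c+\partial h(x^*)$. This polytope contains $0$, and hence $\nu\le\dim V=r$.

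Let $b_i$ be the gradients of the affine pieces of $h$. Let $I$ index the pieces active at $x^*$, and let $X_I$ be the affine space on which these pieces agree. It has dimension $n-r$. If $\nu<r$, then
\[
c\in\nabla\varphi(X_I)+\aff\{b_i:i\in S\}
\]
for some $S\subseteq I$ with $|S|\le r$. The right-hand side is a locally Lipschitz image of an affine space of dimension at most $n-1$, so it has measure zero. There are finitely many pairs $(I,S)$. Thus, for almost every $c$, every minimizer has $\nu=r$.

Theorem~\ref{thm:main} now gives (i), and also (ii) for $r\ge2$. If $r=\nu=1$, then $\partial f(x^*)$ is a segment with $0$ in its relative interior, and Theorem~\ref{thm:ridge} applies.
\end{proof}

As an illustration, consider the lasso,
\[
f(x)=\tfrac12\|Ax-b\|^2+\tau\|x\|_1,
\]
where $\tau>0$ and $A$ has full column rank. The map $b\mapsto c=A^Tb$ is onto, so Theorem~\ref{thm:generic} applies for almost every $b$. The minimizer $x^*$ is unique, $r$ is the number of its zero components, and $U$ is the coordinate subspace of its support. Armijo-Wolfe steps always exist, because a ray from a point with no zero component meets each coordinate hyperplane at most once.

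Suppose that $m<r<n$. Unscaled L-BFGS started at a small distance $\rho$ from $x^*$ changes the coefficients on the support by only $O(\rho^2)$ during its entire run, whereas their initial error is typically of order $\rho$. By Corollary~\ref{cor:prob}, from a random point of the ball of radius $\rho$ it converges to a non-optimal point with probability $1-O(\rho^{n-r})$. In contrast, by \cite[Theorem 6]{Xie26}, every infinite Armijo-Wolfe run of full BFGS started sufficiently near $x^*$ converges to $x^*$.

\section{Concluding Remarks}\label{sec:conc}

We have shown that L-BFGS, with scale factors bounded away from zero and any Armijo-Wolfe line search, stalls from most starting points near a nondegenerate minimizer of a piecewise smooth function whenever $m<\dim V<n$. For scaled memoryless BFGS with the bracketing line search, the failure found by Asl and Overton occurs in this local sense at every generic minimizer in Theorem~\ref{thm:generic} with $1\le\dim V<n$. As for their question about scaling, switching it off cannot be a general remedy: the unscaled method also fails unless the memory is at least $\dim V$. For sparse solutions, $\dim V$ is close to $n$.

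Several questions remain. For the scaling \eqref{BB} with $m\ge2$, the steps are not small relative to $\gamma_k$, so the relations \eqref{conj} are unavailable. Our argument also uses the finiteness of $\G$, which excludes the eigenvalue problems in \cite{AO20}. Finally, the lower bound $\delta$ that we obtain is exponentially small in the dimension, and the neighborhoods in our theorems may be far smaller than the regions in which stalling is seen in practice.

\appendix
\section{Proof of Theorem \ref{thm:ridge}}\label{app}

After relabeling the pieces and rescaling $e$, we may assume that $\mu_1+\mu_2=1$ and $\mu_1\le\mu_2$. A point near $x^*$ is on \emph{side} $i$ if $f_i$ is strictly the larger piece there. These are exactly the nearby points where $f$ is differentiable. Put $\rho=\|x_0-x^*\|$.

\medskip\noindent\textbf{Step 1: invariant intervals.} Define
\[
\Phi_i(\xi)=-\xi-\frac{\xi^2}{\mu_i+\xi}\qquad(i=1,2).
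\]
We claim that for all small $\zeta>0$ there are compact intervals $J_1,J_2$, each with $0$ in its interior, such that
\begin{equation}\label{J}
\begin{gathered}
\Phi_1(J_1)\subset\intr J_2,\qquad\Phi_2(J_2)\subset\intr J_1,\\
0<\mu_i+\xi<1\quad\text{and}\quad\mu_i+2\xi>0\qquad(\xi\in J_i).
\end{gathered}
\end{equation}
Moreover, if $\mu_1=\mu_2$ then $J_1,J_2\subset[-2\zeta,2\zeta]$, while if $\mu_1<\mu_2$ then $\mu_2+\xi\ge\frac12+\zeta$ on $J_2$.

To prove this, put
\[
b(c)=\Phi_2(-c)=c-\frac{c^2}{\mu_2-c},\qquad
F(c)=-\Phi_1(b(c))=b(c)+\frac{b(c)^2}{\mu_1+b(c)} .
\]
We find an interval $J$ with $F(J)\subset\intr J$. Then we take $J_2=-J$, and let $J_1$ be a small closed neighborhood of $b(J)$.

If $\mu_1=\mu_2$, then $F(c)=c-16c^3+O(c^4)$, and we take $J=[-\zeta,\zeta]$.

If $\mu_1<\mu_2$, let $\Delta=\mu_2-\frac12$. On $[0,\Delta]$ we have $0\le b(c)\le c$, and $F$ is an increasing function of $b$. We show that $F<\Delta$ on this interval. If $\mu_2\le0.7$, then $b'(c)=2-\mu_2^2/(\mu_2-c)^2>0$ there, so
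\[
F(c)\le F(\Delta)=\Delta-2\Delta^2(1-\mu_1/\mu_2)<\Delta .
\]
If $\mu_2\ge0.7$, we use $b(c)\le(3-2\sqrt2)\mu_2<\mu_2/5$ to get
\[
\mu_1+F(c)\le1-\frac{4\mu_2}5+\frac{(\mu_2/5)^2}{1-4\mu_2/5} .
\]
The right-hand side is convex in $\mu_2$ and is less than $\frac12$ at $\mu_2=0.7$ and at $\mu_2=1$. So again $F(c)<\frac12-\mu_1=\Delta$. Near zero, $F(c)=c+(1/\mu_1-1/\mu_2)c^2+O(c^3)$, so $F([-\zeta,0])\subset(-\zeta,0]$. We can therefore take $J=[-\zeta,\Delta-\zeta]$.

In both cases the inequalities in the claim follow from the choice of $J$. We fix $\zeta$, taking it small relative to $c_1$ if $\mu_1=\mu_2$.

\medskip\noindent\textbf{Step 2: one iteration.} Let $u_k=|f_1(x_k)-f_2(x_k)|$. For $k\ge1$ write $s=s_{k-1}$, $y=y_{k-1}$ and $D=s^Ty$, and define
\[
\lambda_k=\frac{s^Tg_k}{D},\qquad\xi_k=\lambda_k-\frac{y^Tg_k}{y^Ty},\qquad T_k=\frac{\|s\|\|y\|}{D}\ge1 .
\]
We drop the subscripts on $\lambda_k$ and $\xi_k$ when convenient. Algorithm 1 and \eqref{BB} give
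\begin{equation}\label{dk}
p_k=g_k-\lambda y\perp s,\qquad d_k=-\gamma_kp_k-(\lambda+\xi)s,\qquad y^Td_k=-\lambda D .
\end{equation}

Let $\eta>0$ be small. We shall prove by induction that, for small $\rho$, the following holds for all $k\ge1$:
\begin{itemize}
\item[(H$_k$)] $x_k$ is on a side $i$ and $x_{k-1}$ is on the other side $i'$; moreover $\xi_k\in J_i$, $\|x_k-x^*\|\le\eta$ and $T_k\|s_{k-1}\|\le\eta$.
\end{itemize}
Until $\eta$ is fixed in Step 5, the constants implied by $O(\cdot)$ are independent of $\eta$, $\rho$ and $k$.

Assume (H$_k$). Then $\|y\|=\|e\|+O(\eta)$ and $g_k=\mu_iy+O(\eta)$. Hence $\lambda=\mu_i+\xi+O(\eta)$ lies in a fixed compact subset of $(0,1)$, and $p_k=-\xi y+O(\eta)$. By \eqref{dk} and \eqref{energy},
\[
\|d_k\|=O(\|s\|),\qquad g_k^Td_k=-(\lambda^2+\xi^2+O(\eta))D .
\]
Within distance $O(\|s\|)$ of $x_k$, the gradients of $f_i$ and $f_{i'}$ differ from $g_k$ and $g_{k-1}$, respectively, by $O(\|s\|)$. This changes their inner products with $s$ or $d_k$ by $O(\|s\|^2)$, which is $O(\eta D)$ by (H$_k$). Thus
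\begin{equation}\label{uD}
u_{k-1}+u_k=(1+O(\eta))D .
\end{equation}
Likewise, for $0\le t\le4/\lambda$, the derivatives of $f_i$ and $f_{i'}$ along $x_k+td_k$ are, respectively,
\begin{equation}\label{slopes}
-(\lambda^2+\xi^2+O(\eta))D\qquad\text{and}\qquad(\lambda-\lambda^2-\xi^2+O(\eta))D .
\end{equation}
The second is positive by \eqref{J}, because $1-\lambda-\xi^2/\lambda=\mu_{i'}+\Phi_i(\xi)+O(\eta)$.

It follows that this segment crosses the kink exactly once, at some $t^*\le2/\lambda$. On the segment, the Wolfe condition fails for $t\le t^*$ and holds for $t>t^*$. The line search therefore stops doubling no later than its first trial beyond $t^*$. So
\begin{equation}\label{tk}
\begin{gathered}
t^*<t_k\le\max\{1,2t^*\},\\
u_k=(1+O(\eta))\lambda Dt^*,\qquad u_{k+1}=(1+O(\eta))\lambda D(t_k-t^*).
\end{gathered}
\end{equation}
In particular $x_{k+1}$ is on side $i'$, within $O(\eta)$ of $x^*$. By \eqref{slopes}, $y_k^Td_k=(1+O(\eta))\lambda D$, so \eqref{uD} also holds with $k$ replaced by $k+1$. Furthermore, \eqref{slopes} gives $\lambda_{k+1}=1-\lambda-\xi^2/\lambda+O(\eta)$, and \eqref{dk} gives $\|d_k\|\le(\lambda+\xi)\|s\|+O(D)$, where $\lambda+\xi>0$ by \eqref{J}. Therefore
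\begin{align}
\xi_{k+1}&=-(1+\xi/\lambda)\xi+O(\eta)=\Phi_i(\xi)+O(\eta),\label{xi}\\
T_{k+1}&\le(1+O(\eta))(1+\xi/\lambda)T_k+O(1).\label{T}
\end{align}
For small $\eta$, \eqref{J} and \eqref{xi} show that $\xi_{k+1}\in J_{i'}$.

\medskip\noindent\textbf{Step 3: decay of $u_k$.} We show that, as long as the hypotheses (H$_k$) hold, $u_k$ decays geometrically at a rate independent of $\eta$.

Suppose that $\mu_1=\mu_2$. The derivatives \eqref{slopes} are then within $(3\zeta+O(\eta))D$ of $-D/4$ and $D/4$. With exactly these two values, the Armijo condition would read $t_k-t^*\le t^*(1-c_1)/(1+c_1)$. So for small $\zeta$ and $\eta$, \eqref{tk} gives $u_{k+1}\le(1-c_1)u_k$.

Suppose that $\mu_1<\mu_2$. Call iteration $k$ \emph{short} if $t^*<1$ and \emph{long} otherwise. At a short iteration $t_k\le1$, and \eqref{uD} and \eqref{tk} give
\[
u_{k+1}\le(1+O(\eta))\lambda(u_{k-1}+u_k)-u_k\le\bar\lambda u_{k-1}
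\]
for a constant $\bar\lambda<1$. At a long iteration they give
\[
u_{k+1}\le(1+O(\eta))u_k,\qquad u_k\ge(1-O(\eta))\lambda(u_{k-1}+u_k).
\]
On side 2 we have $\lambda\ge\frac12+\zeta-O(\eta)$, so the last inequality implies $u_k\ge(1+\zeta)u_{k-1}$. For small $\eta$, a long iteration on side 2 therefore cannot follow a long iteration. Since the sides alternate, any three consecutive iterations include a short one.

Put $\bar u_k=\max\{u_{k-1},u_k\}$. We always have $\bar u_{k+1}\le(1+O(\eta))\bar u_k$, and if iteration $k$ is short then $\bar u_{k+2}\le(1+O(\eta))\bar\lambda\bar u_k$. Hence $\bar u_{k+4}\le(1+O(\eta))\bar\lambda\bar u_k$.

In both cases there is $\omega<1$, independent of small $\eta$, such that (H$_1$), \ldots, (H$_k$) imply
\begin{equation}\label{decay}
u_j=O\big((u_0+u_1)\omega^j\big)\qquad(j\le k+1).
\end{equation}

\medskip\noindent\textbf{Step 4: growth of $T_k$.} Put $\theta=\sqrt\eta$. By \eqref{xi}, $(1+\xi/\lambda)|\xi|=|\xi_{k+1}|+O(\theta^2)$. If $\xi\le0$ then $1+\xi/\lambda\le1$, while if $\xi>0$ then $\xi\le|\xi_{k+1}|+O(\theta^2)$. In either case,
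\[
(1+\xi/\lambda)(|\xi|+\theta)\le(1+O(\theta))(|\xi_{k+1}|+\theta).
\]
Combining this with \eqref{T} gives
\[
\frac{T_{k+1}}{|\xi_{k+1}|+\theta}\le(1+O(\theta))\frac{T_k}{|\xi_k|+\theta}+O(1/\theta).
\]
So (H$_1$), \ldots, (H$_k$) imply
\begin{equation}\label{growth}
T_j\le B_\eta T_1(1+O(\theta))^j\qquad(1\le j\le k+1),
\end{equation}
where $B_\eta$ depends on $\eta$ but not on $\rho$ or $k$.

\medskip\noindent\textbf{Step 5: conclusion.} Fix $\eta$ so small that all the preceding estimates apply and $\omega_1:=\omega(1+O(\theta))^2<1$, the factor being the one in \eqref{growth}.

Since $d_0=-g_0$ and $x^*$ is a global minimizer, the Armijo condition gives $\|s_0\|=O(\rho)$. For small $\rho$, the Wolfe condition then forces a change of side. Both $s_0$ and $y_0$ make an angle $O(\rho)$ with the same one of $\pm e$. Hence $T_1=O(1)$, $\xi_1=O(\rho)$ and $u_0+u_1=O(\rho)$, and (H$_1$) holds.

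If (H$_1$), \ldots, (H$_k$) hold, then \eqref{uD}, \eqref{decay} and \eqref{growth} give
\begin{equation}\label{steps}
\|s_{j-1}\|\le T_j\|s_{j-1}\|=O\big(T_j^2(u_{j-1}+u_j)\big)=O(\rho\,\omega_1^j)\qquad(1\le j\le k+1).
\end{equation}
In particular $\|x_{k+1}-x^*\|=O(\rho)$. Together with Step 2, this proves (H$_{k+1}$) when $\rho$ is below a threshold independent of $k$. So \eqref{steps} holds throughout the run, which gives the first bound in \eqref{main}.

All iterates are thus within $O(\rho)$ of $x^*$, so $P_Ug_k$ and $P_Up_k$ are $O(\rho)$. By \eqref{dk}, we have both $\|d_k\|\ge(\lambda+\xi)\|s\|$ and $\|d_k\|\ge\lambda D/\|y\|=\lambda\gamma_k\|y\|$. Hence
\[
\|P_Uw_k\|\le\|P_Uw_{k-1}\|+O(\rho).
\]
Since $\|P_Uw_0\|=O(\rho)$, it follows that $\|P_Uw_k\|=O((k+1)\rho)$. With \eqref{steps}, this yields
\[
\sum_k\|P_Us_k\|=O\Big(\rho^2\sum_k(k+1)\omega_1^k\Big)=O(\rho^2),
\]
which is the second bound in \eqref{main}. \qed

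\end{document}
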